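# Nonparametric Latent Trees with Many Hidden States: Minimax Sample Size and Sublinear Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a nonparametric latent tree with $k$ hidden states is determined by pseudo-determinants of kernel covariance operators. Their empirical versions vanish when there are fewer than $k$ observations. We show that the tree can nevertheless be learned from polynomially fewer observations than it has hidden states. For well-conditioned operators, a fixed number of leaves, and internal edges of length at least $\varepsilon k$, the minimax sample size is of order
$$\varepsilon^{-2}+\log(1/\varepsilon)\,k^{1-\Theta(1/\log(1/\varepsilon))}.$$
We also find the minimax sample size, up to logarithms of the edge length, when only the smallest singular value is controlled. The estimators use pairs of leaves and run in polynomial time. The lower bounds hold for every method that sees the full joint sample.

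## 1 Introduction

Latent tree models explain the dependence among many observed variables through a tree of hidden discrete variables. When the observations are continuous, the number $k$ of hidden states sets the resolution of the model, so it is natural to let $k$ be large.

Song, Liu, Parikh and Xing (2014) showed that the product of the top $k$ singular values of a kernel cross-covariance operator, its pseudo-determinant, defines a tree metric. An empirical operator built from $n$ observations has rank at most $n$, so their estimated metric is undefined for $n<k$. This raises three questions.

- Can a latent tree be learned from a sample in which most hidden states never occur?
- How does the optimal sample size depend on $k$, the smallest singular value $\sigma$, and the shortest edge $I$?
- Is anything lost by looking only at pairs of leaves?

The methods with guarantees for general transition matrices that we know of estimate a whole table or operator first. Recursive grouping (Choi et al., 2011) and spectral neighbor joining (Jaffe et al., 2021) use the determinants of Steel (1994) and Lake (1994). Anandkumar et al. (2011) use products of $k$ singular values in a quartet test, and need good conditioning only for nearby leaves. For a tree with $O$ leaves, the concentration bound of Song et al. (2014, Theorem 6) gives a sample size of order $k\log O/(\sigma I)^2$.

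Lower bounds have mostly concerned short edges and deep trees, with a fixed state space or a symmetric model (Steel and Székely, 2002; Mossel, 2004; Mossel et al., 2011). We know of none that captures the cost of many states with unknown transitions.

We prove two minimax results, stated in full in Section 6. Under the assumptions of Song et al., the sample size is
$$\frac1{\sigma^2}\Big(\frac{\log O}{I^2}+\frac1I\Big),$$
up to a power of $\log(e+I)$ in the second term. Thus $k$ enters only through the automatic bound $\sigma\le1/k$. If the operators are well conditioned, with singular values of order $1/k$, the second term drops to the rate in the abstract. The table compares orders for four leaves and $\sigma\asymp1/k$.

| | $I=1$ | $I=\sqrt k$ | $I=\varepsilon k$, $\varepsilon$ fixed |
|---|---|---|---|
| Anandkumar et al., well conditioned | $k^3\log k$ | $k^3\log k$ | $k^3\log k$ |
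| Song et al. | $k^3$ | $k^2$ | $k$ |
| Our general upper bound | $k^2$ | $k^{3/2}$ | $k$ |
| Minimax rate, well conditioned | $k^2$ | $k\log k$ | $k^{1-\Theta(1/\log(1/\varepsilon))}$ |

Several tools come from functional estimation. Polynomial approximation paired with moment matching is due to Lepski et al. (1999), and was developed for large alphabets by Jiao et al. (2015) and Wu and Yang (2016). Kong and Valiant (2017) estimate spectral moments without bias from sublinear samples, and Koltchinskii and Li (2023) reduce bias by sample splitting. Han and Niles-Weed (2024) study permutation mixtures like those in Section 5. The main new ingredient is a construction that makes different *trees* indistinguishable. Hardness of estimating the distances would not imply this.

Section 2 defines the models and Section 3 outlines the arguments. Sections 4 and 5 prove the upper and lower bounds, and Section 6 combines them.

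## 2 Latent Tree Graphical Models

Let $K$ be a kernel on $\Omega$ with $K(x,x)\le1$ and feature map $\phi$ into a separable Hilbert space $\mathcal F$. For leaves $s,t$, put $\mathcal C_{st}=\mathbb E[\phi(X_s)\otimes\phi(X_t)]$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. These sum to at most one.

For discrete nodes $u,v$, let $P_{uv}$ be their joint probability table, so that $P_{uu}$ is diagonal. The length of an edge between such nodes is
$$d_{uv}=-\log|\det P_{uv}|+\tfrac12\log\det P_{uu}+\tfrac12\log\det P_{vv}\ \ge0.$$
An edge is internal if both ends are hidden. We use the following assumptions.

**(A1)** The variables are Markov on a tree $\mathcal T$ with $O\ge4$ observed leaves. Each hidden node has three neighbors and $k\ge2$ states.

**(A2)** $\sigma_k(\mathcal C_{st})\ge\sigma>0$ for all distinct leaves $s,t$.

**(A3)** Every internal edge has length at least $I>0$.

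**(A4)** For a constant $\gamma\ge1$, we have $\sigma=1/(\gamma k)$ and $\|\mathcal C_{ss}\|\le\gamma/k$ for all leaves $s$.

Let $n^*$ be the least number of i.i.d. observations from which some estimator, possibly randomized, recovers $\mathcal T$ with probability at least $2/3$ under every model satisfying (A1)–(A3). Define $n^*_\gamma$ likewise for (A1)–(A4). The parameters in the assumptions are known. Throughout,
$$\varepsilon=I/k,\qquad \ell=\log(1/\varepsilon).$$
Positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $\gamma$ under (A4).

The upper bounds hold for every kernel. The lower bounds need a kernel that can resolve $k$ states.

**(K)** There are disjoint nonempty measurable sets $\Omega_1,\dots,\Omega_k$ such that, for each $i$, $K\ge3/4$ on $\Omega_i\times\Omega_i$ and $\sum_{j\ne i}\sup_{\Omega_i\times\Omega_j}|K|\le1/4$.

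The Gaussian and Laplace kernels on $\mathbb R^d$ satisfy (K) at every bandwidth, using small distant balls. So does the delta kernel on $k$ letters. Our results therefore include the general Markov model of phylogenetics.

## 3 Overview of Our Technique

The logarithm of the pseudo-determinant is the trace of a function of an operator. Under (A4), a polynomial of degree $m\asymp\ell$ approximates this function accurately enough to resolve the shortest edge. The trace of a polynomial has an unbiased estimator that combines $m$ observations at a time, and its variance becomes small well before $n$ reaches $k$.

For the lower bound we build a quartet in which the internal edge affects a single cell of the joint table. Other hidden states contribute to that cell amounts proportional to $1/z$, where $z$ is a parameter of the state. Every other cell is polynomial in these parameters. Two lists of parameters with equal low-order moments but different sums of reciprocals can then absorb the edge.

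## 4 Structure Learning

### 4.1 Reduction to a Trace Functional

For distinct leaves, define $\theta_{st}=-\sum_{i\le k}\log\big(\sigma_i(\mathcal C_{st})/\sigma\big)$. The first lemma combines the additivity theorem of Song et al. with the stability of neighbor joining (Saitou and Nei, 1987).

**Lemma 1.** *Under (A1)–(A3), neighbor joining returns $\mathcal T$ from any estimates with $\max_{s\ne t}|\widehat\theta_{st}-\theta_{st}|<I/2$.*

*Proof.* Let $u,v$ be the neighbors of $s,t$. Then $\mathcal C_{st}=U_sP_{uv}U_t^*$, where the $k$ columns of $U_s$ are the conditional mean embeddings of $X_s$. Hence $\mathcal C_{st}$ has rank exactly $k$, and
$$\prod_{i\le k}\sigma_i(\mathcal C_{st})=\det(U_s^*U_s)^{1/2}\,|\det P_{uv}|\,\det(U_t^*U_t)^{1/2}.$$
By multiplicativity of determinants, $\theta_{st}$ is the total length of the internal edges between $s$ and $t$, plus a term of the form $a_s+a_t$.

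Such terms shift all entries of the neighbor joining criterion equally, and keep their form after each merge. We may therefore give every pendant edge length $I$. Atteson (1999) proved that neighbor joining is correct when all errors are below half the shortest edge. □

Fix $s,t$. In $\mathcal F\oplus\mathcal F$, put $\varphi=(\phi(X_s),0)$ and $\psi=(0,\phi(X_t))$, and define
$$Z=\sigma^{-1}(\varphi\otimes\psi+\psi\otimes\varphi),\qquad M=\mathbb EZ.$$
The nonzero eigenvalues of $M$ are $\pm\sigma_i(\mathcal C_{st})/\sigma$ for $i\le k$. Fix an even $C^2$ function $F$ that vanishes on $[-\frac12,\frac12]$ and equals $-\frac12\log|x|$ for $|x|\ge1$. Then $\theta_{st}=\operatorname{tr}F(M)$, and $F',F''$ are bounded.

### 4.2 A Smoothly Truncated Estimator

Let $\bar Z$ be the sample mean of $Z$. Our first estimator is $\widehat\theta_{st}=\operatorname{tr}F(\bar Z)$.

**Theorem 2.** $n^*\le C\sigma^{-2}\big(I^{-2}\log O+I^{-1}\big)$, *rounded up.*

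*Proof.* Let $A,B$ be self-adjoint of finite rank. Take their eigenpairs $(a_i,e_i)$ and $(b_j,e_j')$ in a finite-dimensional space containing both ranges. Then
$$\operatorname{tr}\big[F(B)-F(A)-F'(A)(B-A)\big]=\sum_{i,j}\langle e_i,e_j'\rangle^2\big[F(b_j)-F(a_i)-F'(a_i)(b_j-a_i)\big].$$
This is at most $C\|B-A\|_{HS}^2$ in absolute value. Taking $A=M$ and $B=\bar Z$ bounds the bias by $C/(n\sigma^2)$.

The identity also shows that $\operatorname{tr}F$ has gradient $F'(A)$, so it is Lipschitz in trace norm. Changing one observation thus changes $\widehat\theta_{st}$ by at most $C/(n\sigma)$. McDiarmid's inequality gives
$$\mathbb P\big(|\widehat\theta_{st}-\mathbb E\widehat\theta_{st}|\ge I/4\big)\le2\exp(-cn\sigma^2I^2).$$
A union bound over pairs and Lemma 1 finish the proof. □

### 4.3 A Polynomial Estimator and Its Variance

Now assume (A4). Since $\|\mathcal C_{st}\|^2\le\|\mathcal C_{ss}\|\|\mathcal C_{tt}\|$, the spectrum of $M$ lies in $[-\gamma^2,-1]\cup\{0\}\cup[1,\gamma^2]$. Let $\Lambda\subset\mathbb C$ be the closed $\frac14$-neighborhood of this set. On its three components, let $G(z)$ equal $-\frac12\log(-z)$, $0$ and $-\frac12\log z$, respectively.

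The Bernstein–Walsh theorem says that a function holomorphic near a compact set with connected complement is uniformly approximable there by polynomials at a geometric rate in the degree (Ransford, 1995, Theorem 6.3.1). After symmetrizing and subtracting the constant term, we obtain for each $m$ a real polynomial $f(z)=\sum_{r=1}^mf_rz^r$ with
$$\sup_\Lambda|f-G|\le Ce^{-cm}.\tag{1}$$

Form $m$ disjoint groups of $n_0=\lfloor n/m\rfloor$ observations, and let $Y_1,\dots,Y_m$ be the group means of $Z$. Writing $\mathbb E_\pi$ for the average over permutations of the groups, define
$$\widetilde\theta_{st}=\sum_{r=1}^mf_r\,\mathbb E_\pi\operatorname{tr}\big(Y_{\pi(1)}\cdots Y_{\pi(r)}\big).\tag{2}$$

**Lemma 3.** *For $n\ge m$,*
$$|\mathbb E\widetilde\theta_{st}-\theta_{st}|\le Cke^{-cm},\qquad \operatorname{Var}\widetilde\theta_{st}\le k\max\Big\{\frac{Ck}n,\Big(\frac{Cmk}n\Big)^m\Big\}.$$

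*Proof.* By independence, $\mathbb E\widetilde\theta_{st}=\operatorname{tr}f(M)$. As $M$ has rank $2k$, the bias bound follows from (1).

Put $W_g=Y_g-M$ and $R=(z-M)^{-1}$. Expanding (2) gives
$$\widetilde\theta_{st}-\operatorname{tr}f(M)=\sum_{j=1}^m\mathbb E_\pi h_j(W_{\pi(1)},\dots,W_{\pi(j)}),\tag{3}$$
where
$$\begin{aligned}h_j(W_1,\dots,W_j)&=\sum_rf_r\sum_{l_0+\dots+l_j=r-j}\operatorname{tr}(M^{l_0}W_1M^{l_1}\cdots W_jM^{l_j})\\&=\frac1{2\pi i}\oint_{\partial\Lambda}f(z)\operatorname{tr}(RW_1R\cdots W_jR)\,dz.\end{aligned}$$
To verify the last equality, expand $R$ on a large circle and deform the contour. On $\partial\Lambda$ we have $\|R\|\le4$ and $|f|\le C$, uniformly in $m$.

For a fixed bounded operator $A$ on the complexified space,
$$|\operatorname{tr}(ZA)|\le\gamma k(\|A\varphi\|+\|A\psi\|),\qquad\|ZA\|_{HS}\le\gamma k(\|A^*\varphi\|+\|A^*\psi\|).$$
The operator $\mathbb E(\varphi\otimes\varphi+\psi\otimes\psi)$ has norm at most $\gamma/k$ and trace at most $2$. Hence
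$$\mathbb E|\operatorname{tr}(W_gA)|^2+\mathbb E\|W_gA\|_{HS}^2\le\frac{Ck}{n_0}\min\big\{\|A\|_{HS}^2,\ k\|A\|^2\big\}.$$
Apply this to $\operatorname{tr}(W_1R\cdots W_jR^2)$, integrating out $W_1,\dots,W_j$ in turn and using the operator norm at the last step. We get $\mathbb Eh_j^2\le k(Ck/n_0)^j$.

The $h_j$ are multilinear, so terms of (3) that involve different sets of groups are uncorrelated. Using $\binom mj\ge(m/j)^j$ and $n_0\ge n/(2m)$,
$$\operatorname{Var}\widetilde\theta_{st}\le\sum_{j=1}^m\binom mj^{-1}\mathbb Eh_j^2\le k\sum_{j=1}^m2^{-j}\Big(\frac{Cjk}n\Big)^j.$$
The function $j\mapsto(Cjk/n)^j$ is log-convex, so it is largest at $j=1$ or $j=m$. □

The next theorem gives recovery from fewer than $k$ observations.

**Theorem 4.** *For $\varepsilon\le1/e$,* $\ n^*_\gamma\le C\big(\varepsilon^{-2}+\ell\,k^{1-c/\ell}\big)\log O$.

*Proof.* Take $m=\lceil C\ell\rceil$, so that the bias is at most $I/4$. Since $\varepsilon^{-2/m}$ is bounded, the variance is at most $I^2/64$ once $n\ge C(\varepsilon^{-2}+mk^{1-1/m})$. The error is then below $I/2$ with probability at least $3/4$. The median over $C\log O$ independent batches fails with probability at most $O^{-3}$. Apply a union bound and Lemma 1. □

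### 4.4 Computation

All empirical operators act on the span of the $2n$ feature vectors, so the Gram matrices suffice. For a set $S$ of groups, let $\Pi_S$ be the sum of the products of $(Y_g)_{g\in S}$ in all orders. The recursion $\Pi_S=\sum_{g\in S}\Pi_{S\setminus\{g\}}Y_g$ evaluates (2) with at most $m2^m$ matrix products. For fixed $\gamma$, the running time is polynomial in $n$, $O$ and $1/\varepsilon$.

## 5 Lower Bounds

Throughout this section we assume (K) and, for a sufficiently small absolute constant $c_0$,
$$k\sigma\le c_0,\qquad I\log O\le c_0k.\tag{4}$$
Under (A4), the first condition reads $\gamma\ge1/c_0$.

### 5.1 Discrete Models and the Parametric Term

It suffices to construct models whose leaves take $k$ values. Replace each observed letter $i$ by an independent draw from a fixed distribution on $\Omega_i$. This adds no information about the tree. Then $\mathcal C_{st}=UP_{st}U^*$ for $s\ne t$, and (K) gives $U^*U\succeq\frac12\mathrm{Id}$. Also $\|\mathcal C_{ss}\|\le\sup_x\mathbb E|K(x,X_s)|$ by Schur's test. Thus
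$$\sigma_k(\mathcal C_{st})\ge\tfrac12\sigma_k(P_{st}),\qquad\|\mathcal C_{ss}\|\le\tfrac54\|P_{ss}\|.\tag{5}$$

We assemble models from *blocks*, meaning models on the same tree with disjoint state sets. A mixture of blocks is again a latent tree model. Its tables are block diagonal, and its edge lengths are the sums of those of the blocks, whatever the positive weights.

A *binary block* has uniform $\pm1$ variables and symmetric transitions. An edge of correlation $r$ has length $-\log r$. A pair of correlation $r$ has a table with singular values $1/2$ and $r/2$. A one-state block can be added to correct the parity of the number of states.

**Theorem 5.** *Both $n^*$ and $n^*_\gamma$ are at least $c\log O/(\sigma I)^2$.*

*Proof.* Take a tree of graph diameter at most $C\log O$ containing $q=\lfloor(O-1)/3\rfloor$ disjoint rooted triples of leaves $((a,b),c)$. Put $\beta=I/\lfloor k/2\rfloor$, $r=e^{-\beta}$ and $\eta^2=4k\sigma\le1/4$. Define a binary block with correlation $r$ on internal edges, $\eta r$ on the pendant edge of each $c$, and $\eta$ on other pendant edges.

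Mix $\lfloor k/2\rfloor$ copies so that all marginals are uniform. By (4) and (5), the result satisfies (A1)–(A3) and $\|\mathcal C_{ss}\|\le5/(4k)$. It can be simulated from the binary block, so we analyze that block.

Given the value $h$ at the root of a triple,
$$8p(x\mid h)=1+\eta rh(x_a+x_b+x_c)+\eta^2x_ax_b+\eta^2r^2(x_a+x_b)x_c+\eta^3rh\,x_ax_bx_c.$$
This is at least $(1-\eta)^3\ge1/8$. Exchanging $b$ and $c$ changes the tree, and changes this expression by at most $4\eta^2\beta$.

Reveal the roots of all triples. Let $P_0$ be the original law and $P_j$ the law with the exchange made in triple $j$. Then $\chi^2(P_j\|P_0)\le C\eta^4\beta^2\le C\sigma^2I^2$. Given the roots, the likelihood ratios for different $j$ are independent with mean one. Therefore
$$\chi^2\Big(\frac1q\sum_jP_j^{\otimes n}\,\Big\|\,P_0^{\otimes n}\Big)\le\frac{e^{Cn\sigma^2I^2}-1}q.$$
Successful recovery forces total variation at least $1/3$, so the left side is at least $4/9$. □

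### 5.2 A Quartet with a Concealed Edge

Fix integers $4\le m\le N$ and a number $0<\alpha\le1$. Put
$$z_0=\cosh\alpha,\qquad\zeta=z_0-1\ge\alpha^2/2,\qquad\delta=\zeta^4/(300N).$$
Let $T_m$ be the Chebyshev polynomial. Let $\xi^\pm\in[-1,1]^N$ list the $m$ roots of $T_m\mp1$, with multiplicity, followed by zeros. The two polynomials differ only in their constant term, so Newton's identities give
$$\sum_g(\xi_g^+)^j=\sum_g(\xi_g^-)^j\qquad(1\le j<m).\tag{6}$$
Put $z_g^\pm=z_0-\xi_g^\pm\in[\zeta,3]$. The sums of reciprocals differ:
$$\Delta:=\sum_g\frac1{z_g^+}-\sum_g\frac1{z_g^-}=\frac{T_m'(z_0)}{T_m(z_0)-1}-\frac{T_m'(z_0)}{T_m(z_0)+1}=\frac{2m}{\sinh\alpha\,\sinh m\alpha}\ge e^{-m\alpha}.$$
Set $\tau^+=0$ and $\tau^-=\delta^4\Delta$.

For each sign we define a block on the quartet $12|34$, with states $\{1,\dots,N,\mathsf a,\mathsf b\}$. The hidden node $H$ is adjacent to leaves 1 and 2, and $H'$ to leaves 3 and 4.

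- The pair $(H,H')$ has unnormalized weight $(z_g+\delta)^4/z_g$ at $(g,g)$, weight $1$ at each of $(\mathsf a,\mathsf a)$ and $(\mathsf b,\mathsf b)$, and weight $\tau$ at $(\mathsf a,\mathsf b)$.
- States $\mathsf a$ and $\mathsf b$ emit themselves.
- State $g$ emits $g$ with probability $z_g/(z_g+\delta)$. Otherwise it emits $\mathsf a$ at leaves 1 and 2, and $\mathsf b$ at leaves 3 and 4.

The unnormalized law of the leaves is
$$e_{\mathsf a}^{\otimes4}+e_{\mathsf b}^{\otimes4}+\tau\,e_{\mathsf a}^{\otimes2}\otimes e_{\mathsf b}^{\otimes2}+\sum_g\frac1{z_g}(z_ge_g+\delta e_{\mathsf a})^{\otimes2}\otimes(z_ge_g+\delta e_{\mathsf b})^{\otimes2}.$$
The last sum has the form familiar from border-rank constructions (Bini et al., 1979). The nonzero cells are as follows.

- The cells $\mathsf{aaaa}$ and $\mathsf{bbbb}$ have weight $1$.
- The cell $\mathsf{aabb}$ has weight $\omega=\delta^4\sum_g1/z_g^+$ **for both signs**.
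- Each $g$ has 15 cells of its own. A cell containing $g$ in $j\ge1$ places has weight $\delta^{4-j}(z_0-\xi_g)^{j-1}$.

Keeping $\omega$ fixed, this list defines a table $B(\xi)$ that is polynomial in $\xi\in\mathbb C^N$. By (6), $B(\xi^+)$ and $B(\xi^-)$ have the same total mass $w$.

**Lemma 6.** *The following hold, also after any permutation of the coordinates of $\xi^\pm$.*

1. *In the plus block $H=H'$, so it is a model on every quartet tree.*
2. *In the minus block the internal edge has length at least $\delta^4e^{-m\alpha}/2$.*
3. *We have $w\ge N+2$. Leaf marginals are at most $28/(N+2)$. All tables $P_{st}$, including $s=t$, have singular values at least $\zeta^3/(56(N+2))$.*

*Proof.* Part 1 holds because $\tau^+=0$. For part 2, the table of $(H,H')$ is triangular, and direct substitution gives length $\log(1+\tau^-)$. This is at least $\tau^-/2$, since $\tau^-\le\omega\le1$.

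For part 3, the cells $xxxx$ have weights in $[\zeta^3,27]$. All other cells together weigh at most $126N\delta+N\delta^4/\zeta\le\zeta^3/2$. So each unnormalized pair table has singular values at least $\zeta^3/2$, the unnormalized marginals are at most $28$, and $w\le28(N+2)$. Finally, $\sum_g\xi_g^\pm=0$, so Jensen's inequality gives $\sum_gz_g^3\ge N$ and $w\ge N+2$. □

### 5.3 Comparing Permutation Mixtures

The next lemma turns (6) into indistinguishability. Let $\lambda(\xi)$ be a finite table that is polynomial in $\xi$ and nonnegative at all permutations of $\xi^\pm$. Let $Q^\pm$ be the law obtained by drawing a uniform permutation $\pi$, and then independent Poisson counts with means $\lambda(\pi\xi^\pm)$. Fix a positive table $\lambda^0$, and put
$$\Gamma(\xi,\xi')=\sum_x\frac{(\lambda_x(\xi)-\lambda_x^0)\,\overline{(\lambda_x(\xi')-\lambda_x^0)}}{\lambda_x^0}.$$

**Lemma 7.** *Let $\rho\ge2$, and let $\pi,\pi'$ be independent uniform permutations. If*
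$$\mathbb E_{\pi,\pi'}\exp\big|\Gamma(t\pi\xi^\pm,t\pi'\xi^\pm)\big|\le4\tag{7}$$
*for both signs and all complex $t$ with $|t|=\rho$, then $\mathrm{TV}(Q^+,Q^-)\le4\rho^{-m}$.*

*Proof.* For counts $y$, define
$$\mathcal L(\xi)=\mathbb E_\pi\prod_xe^{\lambda_x^0-\lambda_x(\pi\xi)}\big(\lambda_x(\pi\xi)/\lambda_x^0\big)^{y_x}.$$
At $\xi^\pm$ this is the density of $Q^\pm$ with respect to Poisson counts with means $\lambda^0$. Write $\mathbb E_0$ for expectation under that law.

For each $y$, the function $\mathcal L$ is entire and symmetric. Its homogeneous parts of degree below $m$ are polynomials in the power sums in (6). Hence $D(t)=\mathcal L(t\xi^+)-\mathcal L(t\xi^-)$ vanishes to order $m$ at zero, and
$$D(1)=\frac1{2\pi i}\oint_{|t|=\rho}\frac{D(t)}{t^m(t-1)}\,dt.$$
The Poisson generating function gives $\mathbb E_0|\mathcal L(\xi)|^2=\mathbb E_{\pi,\pi'}\exp\Gamma(\pi\xi,\pi'\xi)$. By (7), $\mathbb E_0|D(t)|\le4$ on the circle. Thus $\frac12\mathbb E_0|D(1)|\le4\rho^{-m}$. □

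### 5.4 From Blocks to Trees

Fix four rooted subtrees of depth at most $C\log O$, with $O$ leaves in total. Join them across a central edge as $12|34$ to form $\mathcal T$, and as $13|24$ to form $\mathcal T'$. Extend a quartet block to these trees by copying its $s$th leaf throughout subtree $s$.

Given $J\ge1$ with $2J(N+2)\le k/2$, use $J$ quartet blocks and $J$ mirror images, in which leaves 2 and 3 are exchanged. Give each block weight $1/(4J)$ and an independent uniform permutation. Define two priors.

- Under the first, the original blocks have sign minus and the mirror images have sign plus. These are models on $\mathcal T$.
- Under the second, the signs are reversed. These are models on $\mathcal T'$.

In both cases the central edge has length at least $J\delta^4e^{-m\alpha}/2$.

Spread the remaining weight $1/2$ uniformly over the remaining states, which form at least $k/6$ binary blocks. Give these blocks correlation $1$ on the central edge, $e^{-6I/k}$ on other internal edges, and $1/2$ on pendant edges. This part has the same law under both priors and supplies (A3) for the noncentral edges. By (4), its singular values are at least $c/k$. Its marginals are at most $1/k$.

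Suppose an estimator succeeds on all these models with $n$ observations. Draw a Poisson number of observations with mean $10n$. This number is below $n$ with probability less than $0.01$, so the two data laws have total variation above $1/4$.

On the other hand, the counts in different blocks are independent, and each quartet block has expected count $\nu=5n/(2J)$. If (7) holds with
$$\nu=\frac{5n}{2J},\qquad\rho=3J^{1/m},\tag{8}$$
then Lemma 7 bounds the total variation by $8J\rho^{-m}\le8/81$. This is a contradiction. It remains to choose parameters for which the models lie in the class and (7) holds.

**Theorem 8.** $n^*_\gamma\ge c\,\ell\,k^{1-C/\ell}$.

*Proof.* If $\varepsilon\le1/k$, then $\ell k\le\varepsilon^{-2}$ and Theorem 5 applies. Otherwise take
$$\alpha=1,\qquad m=\lfloor c_1\ell\rfloor,\qquad N=10^m,\qquad J=\Big\lfloor\frac k{4(N+2)}\Big\rfloor.$$
Choose $c_1$ small, and then $c_0$ small. We have $m\ge4$, $N\le\sqrt k$ and $J\asymp k/N$. The central edge has length at least $ckN^{-5}e^{-m}\ge ke^{-Cm}\ge I$. By Lemma 6 and (5), assumptions (A2) and (A4) hold for $\gamma\ge1/c_0$.

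Take $\lambda(\xi)=\nu B(\xi)/w$ and $\lambda^0=\lambda(0)$, on the cells listed in Section 5.2. A state $g$ contributes to $\Gamma(t\pi\xi^\pm,t\pi'\xi^\pm)$ only if both permutations send one of the first $m$ coordinates to $g$. Its contribution then has modulus at most $C\rho^6\nu/N$. By (8), this is at most $m$ whenever $n\le cmk^{1-6/m}$.

The number $V$ of such states is the overlap of two independent uniform $m$-subsets of $\{1,\dots,N\}$. Since $\mathbb E\binom Vr\le\binom mr(m/N)^r$,
$$\mathbb Ee^{mV}=\sum_r(e^m-1)^r\,\mathbb E\binom Vr\le\exp(m^2e^m/N)\le e.$$
So (7) holds, and $n^*_\gamma\ge cmk^{1-6/m}$. □

The $N-m$ states with $\xi_g=0$ conceal the $m$ informative ones. They produce the factor $\ell$, and hence the rate $k\log k$.

Without (A4), the edge can instead be placed in a few heavy states that are observed through noise.

**Theorem 9.** *Let $L=\log(e+I)$. If $IL^{43}\le c_0k$, then $n^*\ge c/(\sigma^2IL^{54})$.*

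*Proof.* For $I\le e^4$ this follows from Theorem 5. Otherwise take $N=m=\lceil\log I\rceil$ and $\alpha=1/m$, so that $\delta\ge cm^{-9}$. Then $J=\lceil CIm^{36}\rceil$ gives a central edge of length at least $I$. Moreover, $2J(N+2)\le k/2$ and $\rho\le C$.

Let $p$ be the leaf law of a quartet block, $p_s$ its marginals, and $\mathbf u$ the uniform law on its $m+2$ letters. Before copying leaf $s$ into its subtree, pass it through the channel
$$x\mapsto\mathbf u+\eta(e_x-p_s),\qquad\eta^2=CJm^7\sigma.$$
Our hypotheses give $\eta\le1/28$, so this is a valid channel by Lemma 6. It changes neither $H$ nor $H'$.

The channel matrix is $\eta\,\mathrm{Id}+\mathbf 1v^\top$, where $v=\mathbf u-\eta p_s$. Its inverse is $\eta^{-1}(\mathrm{Id}-\mathbf 1v^\top)$, which has norm at most $2/\eta$ because $0\le v\le\mathbf u$. The weighted blocks therefore have singular values at least $c\eta^2/(Jm^7)\ge2\sigma$, and (A2) holds.

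The new leaf law is
$$\widetilde p=\mathbf u^{\otimes4}+\sum_{\substack{S\subseteq\{1,2,3,4\}\\|S|\ge2}}\eta^{|S|}\Big[\sum_xp(x)\bigotimes_{s\in S}(e_{x_s}-p_s)\Big]\otimes\mathbf u^{\otimes S^c},$$
since the terms with $|S|=1$ vanish. Substituting $p=B(\xi)/w$ on the right, with $w$ fixed, defines a polynomial table $\widetilde p(\xi)$.

For $\|\xi\|_\infty\le\rho\le C$, the norm $\|p\|_1$ is bounded, so $\|\widetilde p(\xi)-\mathbf u^{\otimes4}\|_1\le C\eta^2$. With $\lambda=\nu\widetilde p$ and $\lambda^0=\nu\mathbf u^{\otimes4}$, we get $|\Gamma|\le C\nu m^4\eta^4$. Hence (7) holds whenever $n\le cJm^{-4}\eta^{-4}$. This threshold is of order $1/(\sigma^2Im^{54})$. □

## 6 The Minimax Sample Size

Theorems 2, 4, 5, 8 and 9 together give the main result.

**Theorem 10.** *Assume (K) and (4).*

*(a) For well-conditioned models,*
$$c\Big(\frac{\log O}{\varepsilon^2}+\ell\,k^{1-C/\ell}\Big)\le n^*_\gamma\le C\Big(\frac1{\varepsilon^2}+\ell\,k^{1-c/\ell}\Big)\log O.$$

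*(b) Under (A1)–(A3) alone, if $L=\log(e+I)$ and $IL^{43}\le c_0k$, then*
$$\frac c{\sigma^2}\Big(\frac{\log O}{I^2}+\frac1{IL^{54}}\Big)\le n^*\le\frac C{\sigma^2}\Big(\frac{\log O}{I^2}+\frac1I\Big).$$

For fixed $O$ and $k\to\infty$, part (a) has three consequences.

- For fixed small $\varepsilon$, we have $n^*_\gamma=k^{1-\Theta(1/\log(1/\varepsilon))}$. The tree is recovered although each hidden node visits a vanishing fraction of its states. No exponent below one works for all $\varepsilon$.
- A sample of size $o(k)$ suffices if $I\ge k^{1-c/\log\log k}$, and does not if $I\le k^{1-C/\log\log k}$.
- If $I\le k^{1-a}$ for a fixed $a>0$, then $n^*_\gamma\asymp k^2/I^2+k\log k$.

## 7 Conclusions

A well-conditioned latent tree with long enough edges can be learned from fewer observations than it has hidden states. Pairwise pseudo-determinants, once suitably estimated, match what is possible with the full joint sample up to the gaps in Theorem 10. Those gaps are the constant in the exponent and the factor $\log O$ on the second term of (a), and the power of $L$ in (b), which we have not optimized.
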